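# How Often Can More Memory Hurt? A Sharp Law for Memory Buffer Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Enlarging a replay buffer can increase forgetting. We ask how many times this can happen on one sequence of $T$ tasks, and which curves of forgetting against buffer size are possible. We study overparameterized linear regression with a common noiseless ground truth of norm at most one. Under reservoir sampling, the largest number of times that the root-mean-square error can cross a band of width $\delta$ as the buffer grows is
$$\exp\Big((1+o(1))\,\pi\sqrt{2T\ln(1/\delta)}\Big).$$
The upper bound holds for arbitrary features and for every rule whose buffers are nested in the capacity. Below this threshold every curve occurs. If $\ln K/\sqrt T\to\alpha$, then any function from the first $K$ buffer sizes to $[0,e^{-\alpha^2/\pi^2}]$ is, up to vanishing error, both the forgetting curve and the generalization curve of $T$ Gaussian tasks. One task sequence achieves this for all sample selection rules at once, and the height $e^{-\alpha^2/\pi^2}$ is optimal.

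## 1 Introduction

Continual learning (CL) trains one model on tasks that arrive in sequence. Its central difficulty is catastrophic forgetting (McCloskey & Cohen, 1989). A standard remedy is to keep $M$ old samples, often chosen by reservoir sampling (Vitter, 1985), and to train on them together with each new task. Choosing $M$ requires some knowledge of how forgetting depends on it.

The paper *Towards Understanding Memory Buffer Based Continual Learning* (Anonymous, n.d.) studies this dependence in overparameterized linear models and finds that the number of tasks matters. With two tasks, forgetting decreases in $M$. With three, the authors give a condition for it to decrease. With more, they show numerically that it can increase. This suggests a quantitative question:

> How far from monotone can the dependence on the buffer size be, given the number of tasks?

There are two obstacles to an answer. (i) Changing $M$ changes every update after the first. The updates do not commute, and they are not continuous in the data. (ii) A matching example must produce a prescribed error at each buffer size, although the buffer is random and its contents keep changing.

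For (i), we predict the model trained with a given buffer size by a weighted average of models trained with smaller buffers. With suitable weights, the prediction error grows slowly with each task. For (ii), we construct Gaussian tasks whose updates depend on the number of stored samples and almost not at all on which samples are stored.

**Table 1:** Results on forgetting as a function of the buffer size $M$.

| Work | Tasks | Dependence on $M$ |
|---|---|---|
| Anonymous (n.d.) | isotropic Gaussian, different ground truths | decreasing for $T=2$; can increase for larger $T$ |
| He et al. (2026) | the same, with label noise | can decrease and then increase |
| Mahdaviyeh et al. (2026) | common noiseless ground truth | can be non-monotone |
| This paper | common noiseless ground truth | sharp bound on the number of oscillations; every curve occurs below it |

The contributions are as follows.

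- We bound the number of oscillations for every $T$, with no dependence on the dimension, the sample size or the feature distribution (Theorem 1).
- We realize arbitrary forgetting and generalization curves with Gaussian tasks, simultaneously for all selection rules (Theorem 2).
- We show that the two results match, including the constant in the exponent (Corollary 1).

## 2 Related Work

**Theoretical analysis of CL.** Evron et al. (2022) analyze continual linear regression as a product of projections and obtain maximal forgetting from slowly rotating tasks. The last stage of our construction uses their rotation. Lin et al. (2023) compute forgetting and generalization for isotropic Gaussian features without memory. Banayeeanzade et al. (2024), Deng et al. (2025) and He et al. (2026) study replay in that model. Mahdaviyeh et al. (2026) prove that replay can increase forgetting even with a common noiseless ground truth. To our knowledge, no earlier work bounds the number of such increases or determines which curves occur. For a single task, Chen et al. (2021) design generalization curves with prescribed ascents and descents in the number of features.

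**Ordered search.** A task sequence that separates $K$ buffer sizes resembles a quantum algorithm that searches an ordered list of length $K$. That problem needs about $\frac1\pi\ln K$ queries (Høyer et al., 2002). Carolan & Childs (2026) attain this bound, building on the translation-invariant framework of Farhi et al. (1999). Their device is a wave packet that moves on a logarithmic scale, and Lemma 3 adapts it from unitary maps to projections.

Lin & Lin (2016) show that replacing queries by projections that must rarely fail squares the query complexity, up to constants. Their theorem suggests the scale $T\asymp\ln^2K$. It does not give the exact trade-off between $K$, $T$ and the height of the oscillations. Our upper bound uses a different argument, based on an angle estimate of Helson & Szegő (1960).

The closest studies are Anonymous (n.d.), whose learner and metrics we use, and Mahdaviyeh et al. (2026). Our results go further in three ways: (1) they treat the whole curve for every number of tasks; (2) they limit non-monotonicity as well as exhibit it; (3) the examples are unaffected by how samples are selected.

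## 3 Preliminary

### 3.1 Problem setup

There are $T\ge2$ tasks. Task $t$ has features $X_t\in\mathbb R^{d\times s}$ and labels $y_t=X_t^\top w^*$, where $\|w^*\|\le1$. Its model error is
$$\mathcal L_t(w)=(w-w^*)^\top\Sigma_t(w-w^*),\qquad 0\preceq\Sigma_t\preceq I .$$
The tasks are *Gaussian* if all samples are independent and those of task $t$ have law $\mathcal N(0,\Sigma_t)$. Then $\mathcal L_t$ is the test risk, and $\Sigma_t=I$ gives the model error of Anonymous (n.d.). The upper bounds allow arbitrary, possibly random, $X_t$ and $\Sigma_t$.

We write $\Pi_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$.

### 3.2 Memory buffer

Let $\mathcal M_t(M)$ be the buffer used on task $t$ when the capacity is $M$, with $\mathcal M_1(M)=\emptyset$.

**Definition 1.** A buffer rule is *nested* if its runs on the same tasks can be coupled so that $\mathcal M_t(M)\subseteq\mathcal M_t(M')$ for all $t$ and all $M\le M'$.

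Any rule that assigns keys to samples, independently of $M$, and keeps the $M$ smallest keys is nested. Independent uniform keys give reservoir sampling. Ordering samples by their position within their task, with ties broken by a random order of tasks, gives a task-balanced buffer. First-in-first-out is another example. Full rehearsal is the case of unlimited capacity.

### 3.3 Training setting

Starting from $w_0=0$, the learner takes $w_t(M)$ to be the point nearest to $w_{t-1}(M)$ that fits task $t$ and the buffer. The error $e_t(M)=w_t(M)-w^*$ therefore satisfies
$$e_t(M)=P_t(M)\,e_{t-1}(M),\tag{1}$$
where $P_t(M)$ projects onto the orthogonal complement of the current and stored features. For a nested rule,
$$P_t(M')\preceq P_t(M)\qquad\text{whenever }M\le M'.\tag{2}$$
We call a family of orthogonal projections satisfying (2) a *nest*.

## 4 Theoretical Results on Forgetting and Generalization

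The generalization error and the forgetting are
$$G_T=\frac1T\sum_{i=1}^T\mathcal L_i(w_T),\qquad F_T=R_T-A_T,$$
where
$$R_T=\frac1{T-1}\sum_{i<T}\mathcal L_i(w_T),\qquad A_T=\frac1{T-1}\sum_{i<T}\mathcal L_i(w_i).$$
Thus $R_T$ is the final error on the old tasks, and $A_T$ is their error just after they were learned. If $\mathcal L_i$ is a training loss, then $A_T=0$ and $F_T=R_T$. By (1), $G_T$, $R_T$ and $A_T$ lie in $[0,1]$. We regard their expectations as functions of $M$.

**Definition 2.** A nonnegative function $\varphi$ has *$K$ swings of height $\delta>0$* if there are buffer sizes $a_1<b_1<\dots<a_K<b_K$ with
$$\sqrt{\varphi(b_j)}\ \ge\ \delta+\max_i\sqrt{\varphi(a_i)}\qquad\text{for every }j .$$

### 4.1 A limit on oscillation

For $0<\kappa<1/2$, put
$$\Phi_\kappa(K,T)=\frac{K^{-2\kappa}}{(1-2\kappa)\,(\cos\pi\kappa)^{2(T-1)}} .$$

**Theorem 1.** *Suppose the buffer rule is nested. If $\mathbb E[G_T]$, $\mathbb E[R_T]$ or $\mathbb E[A_T]$ has $K$ swings of height $\delta$, then $\delta^2\le\Phi_\kappa(K,T)$ for every $\kappa\in(0,1/2)$.*

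*Proof sketch.* Write $(1-z)^\kappa=1-\sum_{k\ge1}c_kz^k$, and predict $e_t(b_j)$ by $\sum_{i\le j}c_{j+1-i}\,e_t(a_i)$. The weights are positive and sum to at most one, so a swing forces a prediction error of at least $\delta$. After the first task, the mean squared prediction error is at most $K^{-2\kappa}/(1-2\kappa)$. Each further task multiplies this bound by at most $1+\tan^2\pi\kappa$. The full proof is in Appendix B.1. □

**Remark 1.** For $K\ge3$, choosing $1-2\kappa=1/\ln K$ gives $\delta^2\le e(\ln K)^{2T-1}/K$. A fixed number of tasks therefore permits at most $\delta^{-2}$ swings, up to logarithmic factors, however large the model is.

The bound extends to regularized training and to tasks with different ground truths.

**Proposition 1.** *Suppose the buffer rule is nested.*

*(a) Theorem 1 also holds if $w_t$ minimizes the sum of squared errors on the current and stored samples plus $\lambda_t\|w-w_{t-1}\|^2$, where $\lambda_t>0$ does not depend on $M$.*

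*(b) Let $\mathcal L_t$ be centered at a task-specific vector $w_t^*$, and let the labels be arbitrary. Suppose the buffer holds actual past samples and all $Ts$ feature vectors are linearly independent. Let $w^\circ$ be the final model under full rehearsal. If $\mathbb E[G_T]$ has $K$ swings of height $\delta$, then $\delta^2\le4\,\Phi_\kappa(K,T)\,\mathbb E\|w^\circ\|^2$.*

Part (b) applies to the isotropic tasks of Anonymous (n.d.) in the regime where full rehearsal is overparameterized. The proof is in Appendix B.2.

### 4.2 Every curve below the limit occurs

A *schedule of size $M$* is any choice of $M$ distinct earlier samples for each of the tasks $2,\dots,T$. Every rule that fills a buffer of capacity $M\le s$ produces a schedule, even if it inspects the data or the model.

**Theorem 2.** *Let $\ln K_T/\sqrt T\to\alpha\in[0,\infty)$, and let*
$$f_T:\{0,\dots,K_T-1\}\to\big[0,e^{-\alpha^2/\pi^2}\big]$$
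*be arbitrary functions. For each large $T$ there are $s\ge K_T$, $d>s+K_T+2$, a unit vector $w^*$ and $T$ Gaussian tasks such that*
$$\mathbb E\Big[\max\big(|F_T-f_T(M)|+|G_T-f_T(M)|+A_T\big)\Big]\longrightarrow0\qquad(T\to\infty).$$
*The maximum is over all $M<K_T$ and all schedules of size $M$.*

*Proof sketch.* First, we construct $T-o(T)$ nests that send one unit vector close to $e^{-\alpha^2/(2\pi^2)}q_M$, where the vectors $q_M$ are orthonormal. Second, we implement these nests with Gaussian tasks. The tasks share a dominant subspace of dimension $s-1$, so their $s+M$ training samples determine exactly $M+1$ further directions. Finally, $o(T)$ more tasks rotate each $q_M$ into the shared subspace through an angle chosen from $f_T(M)$. The full proof is in Appendix C.1. □

**Remark 2.** When $\alpha=0$, every curve with values in $[0,1]$ occurs. For example, for all $M<\exp(T^{0.49})$, one task sequence can have forgetting $1-o(1)$ when $M$ is prime and $o(1)$ otherwise. No better choice of the $M$ stored samples prevents this.

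**Remark 3.** Anonymous (n.d.) treats the stored features as fresh draws from the earlier tasks. Both theorems hold under that convention too. For Theorem 1, let the buffer be the first $M$ entries of a common list of fresh draws. For Theorem 2, add $K_T$ fresh draws per pair of tasks to the samples available to a schedule. The proofs are unchanged.

### 4.3 The sharp law

**Corollary 1.** *Fix $\delta\in(0,1)$ and use reservoir sampling. Maximize over $d$, $s$ and all sequences of $T$ tasks as in Section 3.1.*

*(a) The largest number $N_T(\delta)$ of swings of height $\delta$ of $\mathbb E[G_T]$ satisfies*
$$\lim_{T\to\infty}\frac{\ln N_T(\delta)}{\sqrt T}=\pi\sqrt{2\ln(1/\delta)} .$$
*The same holds for $\mathbb E[R_T]$.*

*(b) The largest number of disjoint intervals of buffer sizes over which $\mathbb E[F_T]$ rises by at least $\delta$ is $\exp(\Theta_\delta(\sqrt T))$.*

*(c) The constant $e^{-\alpha^2/\pi^2}$ in Theorem 2 cannot be increased.*

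The proof is in Appendix C.2. It applies to every nested rule that fills its buffer.

**Remark 4.** In terms of the number of tasks, prescribing an arbitrary curve of height $b\in(0,1)$ on $K$ buffer sizes has the threshold
$$T=(1+o(1))\,\frac{\ln^2K}{\pi^2\ln(1/b)} .$$

## 5 Conclusion

The number of tasks controls how irregular the effect of memory can be. A sequence of $T$ tasks can make the error oscillate exponentially many times in $\sqrt T$ as the buffer grows, and we determined the exponent. Below this limit, any forgetting curve can occur under every selection rule.

**Limitation:** These are worst-case results for linear models. The examples use $s,d\ge K$ and severely ill-conditioned covariances. We do not determine the answer under a bound on the condition number. The sharp constant is proved for $G_T$ and $R_T$. For $F_T$ with no restriction on $A_T$, we obtain only the order of the exponent.

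## References

Anonymous. Towards understanding memory buffer based continual learning. Manuscript under double-blind review, n.d.

A. Banayeeanzade, M. Soltanolkotabi, and M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. arXiv:2408.16939, 2024.

J. Carolan and A. M. Childs. Optimal quantum algorithms for ordered search. arXiv:2609.34293, 2026.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

J. Deng et al. Unlocking the power of rehearsal in continual learning: A theoretical perspective. arXiv:2506.00205, 2025.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser. Invariant quantum algorithms for insertion into an ordered list. arXiv:quant-ph/9901059, 1999.

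J. He, L. Bai, and X. Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.

H. Helson and G. Szegő. A problem in prediction theory. *Annali di Matematica Pura ed Applicata*, 51:107–138, 1960.

P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 34:429–448, 2002.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12, 2016. arXiv:1410.0932.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

Y. Mahdaviyeh, J. Lucas, M. Ren, A. S. Tolias, R. Zemel, and T. Pitassi. Replay can provably increase forgetting. *Conference on Lifelong Learning Agents*, PMLR 330:15–42, 2026.

M. McCloskey and N. J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 24:109–165, 1989.

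J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11:37–57, 1985.

## A Useful Lemmas

### A.1 Predicting from smaller buffers

Fix $\kappa\in(0,1/2)$ and write $(1-z)^\kappa=1-\sum_{k\ge1}c_kz^k$. Then $c_k>0$ and $\sum_kc_k=1$. Comparing coefficients in $(1-z)^{\kappa-1}$ gives
$$\rho_j:=1-\sum_{k<j}c_k=\prod_{i=1}^{j-1}\Big(1-\frac\kappa i\Big)\le j^{-\kappa}.\tag{3}$$
On $\ell^2(\mathbb Z;\mathbb R^d)$, define $(Vp)_j=p_j-\sum_{k\ge1}c_kp_{j-k}$. The first lemma is the Helson–Szegő angle estimate for the weight $|1-z|^{2\kappa}$. We include its proof.

**Lemma 1.** *If $p_j=0$ for $j>n$, then*
$$\sum_{j>n}\|(Vp)_j\|^2\le\tan^2(\pi\kappa)\sum_{j\le n}\|(Vp)_j\|^2 .$$

*Proof.* The operator $V$ has Fourier symbol $\phi(\theta)=(1-e^{i\theta})^\kappa$, and $|\arg\phi|\le\pi\kappa/2$. With $\beta=\cos\pi\kappa$,
$$|\phi-\beta\bar\phi|^2=|\phi|^2\big(1-2\beta\cos(2\arg\phi)+\beta^2\big)\le|\phi|^2\sin^2\pi\kappa .$$
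Let $\ell$ be the restriction of $Vp$ to $j>n$. Since $V^*p$ vanishes there,
$$\|\ell\|^2=\langle(V-\beta V^*)p,\ell\rangle\le\sin(\pi\kappa)\,\|Vp\|\,\|\ell\| .$$
Hence $\|\ell\|^2\le\sin^2(\pi\kappa)\|Vp\|^2$, which rearranges to the claim. □

**Lemma 2.** *Suppose (1) and (2) hold and $e_1(M)=e_1$ does not depend on $M$. For $a_1<b_1<\dots<a_K<b_K$ and $t\ge1$,*
$$\sum_{j=1}^K\Big\|e_t(b_j)-\sum_{i=1}^jc_{j+1-i}\,e_t(a_i)\Big\|^2\le K\,\Phi_\kappa(K,t)\,\|e_1\|^2 .$$

*Proof.* At a given time $t$, set $m_0=0$ and
$$m_j=\sum_{i=1}^jc_{j+1-i}\,e_t(a_i),\qquad u_j=e_t(b_j)-m_j,\qquad v_j=e_t(a_j)-m_{j-1}.$$
Let $\mathcal D=\sum_{j=1}^K\|u_j\|^2$ and $\mathcal E=\sum_{j=1}^K\|v_j\|^2$. At $t=1$ we have $u_j=\rho_{j+1}e_1$ and $v_j=\rho_je_1$. By (3), both sums are then at most $K^{1-2\kappa}\|e_1\|^2/(1-2\kappa)$.

Let primes denote the next time step. It suffices to prove
$$\mathcal D'\le\mathcal D+\tan^2(\pi\kappa)\,\mathcal E,\qquad \mathcal E'\le\mathcal E+\tan^2(\pi\kappa)\,\mathcal E,\tag{4}$$
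because then $\max(\mathcal D,\mathcal E)$ grows by a factor of at most $\cos^{-2}\pi\kappa$ per step.

Write $P=P_{t+1}$ and $a_{K+1}=b_K$. If $M\ge a_j$, then $P(M)P(a_i)=P(M)$ for all $i\le j$, so $P(M)m_j'=P(M)m_j$. This gives $v_1'=P(a_1)v_1$ and the orthogonal decompositions
$$u_j'=P(b_j)u_j-(I-P(b_j))m_j',$$
$$v_{j+1}'=P(a_{j+1})v_{j+1}-(I-P(a_{j+1}))m_j'\qquad(j<K).$$
Since $b_j\le a_{j+1}$, both $\mathcal D'-\mathcal D$ and $\mathcal E'-\mathcal E$ are at most
$$\Lambda=\sum_{j=1}^K\|(I-P(a_{j+1}))m_j'\|^2 .$$

The projections $E_n=P(a_n)-P(a_{n+1})$, $1\le n\le K$, have mutually orthogonal ranges. The vector $m_j'$ lies in the range of $P(a_1)$, so $(I-P(a_{j+1}))m_j'=\sum_{n\le j}E_nm_j'$. Moreover, $E_nP(a_i)$ equals $E_n$ for $i\le n$ and $0$ for $i>n$. Therefore
$$\Lambda=\sum_{n=1}^K\sum_{j=n}^K\Big\|\sum_{i=1}^nc_{j+1-i}\,E_ne_t(a_i)\Big\|^2 .$$

Fix $n$. Let $p_i=E_ne_t(a_i)$ for $1\le i\le n$, and $p_i=0$ otherwise. The vector inside the last norm is $-(Vp)_{j+1}$. Also $(Vp)_i=E_nv_i$ for $1\le i\le n$, and $(Vp)_i=0$ for $i\le0$. Lemma 1 now gives
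$$\Lambda\le\tan^2(\pi\kappa)\sum_{n=1}^K\sum_{i=1}^n\|E_nv_i\|^2\le\tan^2(\pi\kappa)\,\mathcal E .$$
This proves (4). □

### A.2 Separating buffer sizes

**Lemma 3.** *Let $K=K_n$ satisfy $\ln K/\sqrt n\to\alpha\in[0,\infty)$, and put $\gamma=e^{-\alpha^2/(2\pi^2)}$. In real $L^2(\mathbb R)$ there are a unit vector $e_0$, nests $P_1,\dots,P_n$ and orthonormal vectors $q_0,\dots,q_{K-1}$ such that*
$$\max_{0\le M<K}\|P_n(M)\cdots P_1(M)e_0-\gamma q_M\|\to0\qquad(n\to\infty).$$

*Proof.* Let $S_M$ be translation to the right by $M$, and let $Q_M$ be multiplication by $\mathbf 1_{[M,\infty)}$. The Hilbert transform
$$(Hf)(y)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(y')}{y-y'}\,dy'$$
commutes with translations and satisfies $H^*=-H$ and $H^2=-I$. Set
$$W=n^{1/4},\qquad D=\ln K+W,\qquad \tau=\frac D{\pi n},\qquad \psi=\arctan\tau .$$
The operator $O=\cos\psi\,I-\sin\psi\,H$ is orthogonal and commutes with translations. Define the nests $P_t(M)=O^{-t}Q_MO^t$. Then
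$$P_n(M)\cdots P_1(M)\,S_M=O^{-n}(Q_MO)^nS_M=O^{-n}S_M(Q_0O)^n .\tag{5}$$

Take the unit vectors
$$e_0(y)=(Wy)^{-1/2}\,\mathbf 1_{[K,Ke^W]}(y),\qquad q(y)=(Wy)^{-1/2}\,\mathbf 1_{[e^{-W},1]}(y).$$
The integer translates of $q$ have disjoint supports, so the vectors $q_M=O^{-n}S_Mq$ are orthonormal. For $0\le M<K$,
$$\langle e_0,S_Me_0\rangle=\frac1W\int_{K+M}^{Ke^W}\frac{dy}{\sqrt{y(y-M)}}\ge1-\frac{\ln2}W .$$
Thus $\|S_Me_0-e_0\|\to0$ uniformly in $M$. By (5), it remains to show that $\|(Q_0O)^ne_0-\gamma q\|\to0$.

The map $f\mapsto e^{\xi/2}f(e^\xi)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R,d\xi)$. It turns $Q_0HQ_0$ into convolution with $\mathrm{p.v.}\,1/(2\pi\sinh(\xi/2))$. By the classical integral
$$\int_0^\infty\frac{\sin\omega\xi}{\sinh(\xi/2)}\,d\xi=\pi\tanh\pi\omega ,$$
this convolution has multiplier $-i\tanh\pi\omega$ under the transform $\hat g(\omega)=\int g(\xi)e^{-i\omega\xi}d\xi$. So $Q_0O$, restricted to $L^2(0,\infty)$, has multiplier $\cos\psi\,(1+i\tau\tanh\pi\omega)$.

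The same isometry sends $e_0$ to $g=W^{-1/2}\mathbf 1_{[\ln K,D]}$ and $q$ to $g(\cdot+D)$. By Plancherel's theorem, with $\omega=\nu/W$,
$$\Big\|\frac{(Q_0O)^ne_0}{\cos^n\psi}-q\Big\|^2=\frac1{2\pi}\int\Big|\Big(1+i\tau\tanh\frac{\pi\nu}W\Big)^n-e^{iD\nu/W}\Big|^2\,\frac{\sin^2(\nu/2)}{(\nu/2)^2}\,d\nu .\tag{6}$$
We have $n\tau=O(\sqrt n)$ and $n\tau^2\to\alpha^2/\pi^2$. For fixed $\nu$,
$$n\ln\Big(1+i\tau\tanh\frac{\pi\nu}W\Big)=\frac{iD\nu}W+O\Big(\frac{n\tau}{W^3}+\frac{n\tau^2}{W^2}\Big)=\frac{iD\nu}W+o(1).$$
The $n$-th power in (6) has modulus at most $(1+\tau^2)^{n/2}$, which is bounded. Dominated convergence shows that (6) tends to zero. Finally, $\cos^n\psi=(1+\tau^2)^{-n/2}\to\gamma$. □

**Lemma 4.** *Lemma 3 also holds in a finite-dimensional space $\mathcal H$, with nests of the form*
$$P_t(M)=I-\sum_{i=0}^Mh_{t,i}h_{t,i}^\top ,$$
*where $h_{t,0},\dots,h_{t,K-1}$ are orthonormal for each $t$.*

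*Proof.* In Lemma 3, write $z_t(M)=P_t(M)\cdots P_1(M)e_0$ and $r_t(M)=z_{t-1}(M)-z_t(M)$. Let $\mathcal H_0$ be the span of $e_0$, all $q_M$ and all $r_t(M)$. Put $\mathcal H=\mathcal H_0\oplus\mathbb R^K$.

For each $t$, apply Gram–Schmidt to $r_t(0),\dots,r_t(K-1)$. Whenever a vector lies in the span of its predecessors, use an unused standard basis vector of $\mathbb R^K$ instead. Call the results $h_{t,i}$.

The span of $h_{t,0},\dots,h_{t,M}$ contains $r_t(M)$. It is orthogonal to $z_t(M)$, because $z_t(M)\in\mathcal H_0$ and $r_t(i)\in\ker P_t(i)\subseteq\ker P_t(M)$ for $i\le M$. So the new projection also sends $z_{t-1}(M)$ to $z_t(M)$. □

## B A Limit on Oscillation

### B.1 Proof of Theorem 1

Couple the runs as in Definition 1. The first buffer is empty, so Lemma 2 applies to every outcome, with $\|e_1\|\le1$.

Each of the three curves has the form $\varphi(M)=N(e(M))^2$, where $N$ is a seminorm on random trajectories $z=(z_1,\dots,z_T)$. For $G_T$, $R_T$ and $A_T$ respectively, $N(z)^2$ is
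$$\frac1T\sum_{i\le T}\mathbb E[z_T^\top\Sigma_iz_T],\qquad \frac1{T-1}\sum_{i<T}\mathbb E[z_T^\top\Sigma_iz_T],\qquad \frac1{T-1}\sum_{i<T}\mathbb E[z_i^\top\Sigma_iz_i].$$
Let $u_j$ be the trajectory $e(b_j)-\sum_{i\le j}c_{j+1-i}\,e(a_i)$. The weights are positive and sum to at most one, so
$$\sqrt{\varphi(b_j)}\le\max_i\sqrt{\varphi(a_i)}+N(u_j).$$
Hence $N(u_j)\ge\delta$ for every $j$. Since $\Sigma_i\preceq I$ and $\Phi_\kappa(K,t)$ increases with $t$, Lemma 2 gives
$$K\delta^2\le\sum_jN(u_j)^2\le K\,\Phi_\kappa(K,T).\qquad\square$$

### B.2 Proof of Proposition 1

(a) The update is $e_t(M)=C(M)e_{t-1}(M)$, where $C(M)=(I+\lambda_t^{-1}\sum xx^\top)^{-1}$ and the sum runs over the training features. These matrices lie between $0$ and $I$ and decrease with $M$.

List their values at the $2K$ relevant sizes as $C_1\succeq\dots\succeq C_{2K}$, and set $C_0=I$ and $C_{2K+1}=0$. The Naimark dilation
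$$Zz=\big((C_i-C_{i+1})^{1/2}z\big)_{i=0}^{2K}$$
is an isometry. It satisfies $C_i=Z^\top\tilde P_iZ$, where $\tilde P_i$ keeps the blocks with index at least $i$.

Applying $Z$ preserves $\mathcal D$ and $\mathcal E$. The nest $\tilde P$ satisfies (4). Applying $Z^\top$ cannot increase either sum. Thus Lemma 2 holds for these updates, and so does Theorem 1.

(b) The vector $w^\circ$ fits every sample, so $e_t(M):=w_t(M)-w^\circ$ satisfies (1), and $\|e_t(M)\|\le\|w^\circ\|$. Consider the convex combination
$$\hat w_j=\rho_{j+1}w_T(a_1)+\sum_{i\le j}c_{j+1-i}\,w_T(a_i).$$
With $u_j$ as in Lemma 2 at time $T$, we have $w_T(b_j)-\hat w_j=u_j-\rho_{j+1}e_T(a_1)$. Lemma 2 and (3) give
$$\sum_j\|w_T(b_j)-\hat w_j\|^2\le4K\,\Phi_\kappa(K,T)\,\|w^\circ\|^2 .$$
The functional $w\mapsto(\frac1T\sum_i\mathbb E\,\mathcal L_i(w))^{1/2}$ is convex and $1$-Lipschitz on square-integrable random vectors. Each swing therefore forces $\mathbb E\|w_T(b_j)-\hat w_j\|^2\ge\delta^2$. Summing over $j$ proves the claim. □

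## C Prescribed Curves and the Sharp Law

### C.1 Proof of Theorem 2

Write $K=K_T$, $L=\lceil\sqrt T\rceil$ and $n=T-1-L$. Then $\ln K/\sqrt n\to\alpha$. Take $\mathcal H$, $e_0$, $q_M$ and $h_{t,i}$ from Lemma 4, and let $z_t(M)$ be the resulting trajectories. Choose $\theta_M\in[0,\pi/2]$ with $\gamma^2\sin^2\theta_M=f_T(M)$.

**The tasks.** For $s\ge4K$, take an orthogonal decomposition
$$\mathbb R^d=\mathcal H\oplus\mathcal U\oplus\mathcal J_1\oplus\dots\oplus\mathcal J_L,\qquad \dim\mathcal U=s-1,\qquad \dim\mathcal J_l=s-K .$$
Then $d>s+K+2$. Set $w^*=-e_0$. Choose orthonormal vectors $v_0,\dots,v_{K-1}\in\mathcal U$, and define
$$k_{l,i}=-\sin(l\theta_i/L)\,q_i+\cos(l\theta_i/L)\,v_i,\qquad \mathcal K_l=\operatorname{span}(k_{l,0},\dots,k_{l,K-1}).$$

Let $0<\varepsilon<1$ and $p(t,i)=(n-t)K+i+1$. Each sample is generated independently as follows, with independent standard normal coefficients $\zeta_i$.

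- Task $1$: $x=g$, where $g\sim\mathcal N(0,\Pi_{\mathcal U})$.
- Task $1+t$, for $1\le t\le n$: $x=g+\sum_{i<K}\varepsilon^{p(t,i)}\zeta_ih_{t,i}$, where $g\sim\mathcal N(0,\Pi_{\mathcal U})$.
- Task $1+n+l$, for $1\le l\le L$: $x=g+\varepsilon\sum_{i<K}\zeta_ik_{l,i}$, where $g\sim\mathcal N(0,\Pi_{\mathcal J_l})$.

All covariances are at most $I$. We use the same $g$ and $\zeta_i$ for every $\varepsilon$.

In Steps 1 and 2, $T$ and $s$ are fixed and $\varepsilon\to0$. There are finitely many schedules, so the almost sure limits below hold for all of them at once. Fix a schedule of size $M<K$.

**Step 1: the first $n+1$ tasks implement the nests.** Task 1 leaves the error $e_0\in\mathcal H$ unchanged. We claim that the span of the training features on task $1+t$ converges almost surely to
$$\mathcal Y=\mathcal U\oplus\operatorname{span}(h_{t,0},\dots,h_{t,M}).$$

There are $s+M$ features, and $\dim\mathcal Y=s+M$. Every stored feature has $\mathcal H$-component $O(\varepsilon^{p(t,K-1)+1})$. The $\mathcal Y$-block of the feature matrix is therefore $\Delta_\varepsilon(\Gamma+O(\varepsilon))$, where
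$$\Delta_\varepsilon=\operatorname{diag}\big(I_{\mathcal U},\varepsilon^{p(t,0)},\dots,\varepsilon^{p(t,M)}\big).$$
The columns of $\Gamma$ are $(g,0)$ for stored samples and $(g,\zeta_0,\dots,\zeta_M)$ for current samples.

Since $M\le s-1$, some values of these variables make $\Gamma$ a permutation matrix. Thus $\det\Gamma$ is a nonzero polynomial in independent Gaussians, and $\Gamma$ is almost surely invertible.

The $\mathcal Y^\perp$-block is $O(\varepsilon^{p(t,M)+1})$, whereas $\|\Delta_\varepsilon^{-1}\|=\varepsilon^{-p(t,M)}$. So the span is the graph of a linear map $\mathcal Y\to\mathcal Y^\perp$ of norm $O(\varepsilon)$. This proves the claim. By (1), the error after task $1+t$ converges to $z_t(M)\in\mathcal H$.

**Step 2: the last $L$ tasks.** The $s$ samples of task $1+n+l$ almost surely span $\mathcal J_l\oplus\mathcal K_l$, for every $\varepsilon$. The stored samples converge to their $g$-components, which lie in $\mathcal U$ or in spaces $\mathcal J_{l'}$ with $l'<l$. These components are almost surely linearly independent modulo $\mathcal J_l\oplus\mathcal K_l$, because $M+K\le s-1$ and $M\le s-K$. Hence the training projections converge.

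Let $\mathcal B_l$ be the span of the stored $g$-components that lie in $\mathcal U$. The limiting update preserves $\mathcal H\oplus\mathcal U$ and acts there as $I-\Pi_{\mathcal K_l+\mathcal B_l}$. The final error therefore converges to
$$\bar e=(I-\Pi_{\mathcal K_L+\mathcal B_L})\cdots(I-\Pi_{\mathcal K_1+\mathcal B_1})\,z_n(M).$$

The first $n+1$ covariances converge to $\Pi_{\mathcal U}$, and the limiting errors at those times lie in $\mathcal H$. The remaining covariances converge to the projections $\Pi_{\mathcal J_l}$, and all limiting errors lie in $\mathcal H\oplus\mathcal U$. Consequently, almost surely,
$$A_T\to0,\qquad F_T\to\frac{n+1}{T-1}\,\|\Pi_{\mathcal U}\bar e\|^2,\qquad G_T\to\frac{n+1}T\,\|\Pi_{\mathcal U}\bar e\|^2 .\tag{7}$$

**Step 3: the spaces $\mathcal B_l$ are negligible for large $s$.** Keep $T$ and $K$ fixed and let $s\to\infty$. There are $(n+1)s$ vectors $g$ in $\mathcal U$. By Gaussian tail bounds and a union bound, with probability tending to one they all satisfy
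$$\|g\|^2\ge s/2,\qquad |\langle g,g'\rangle|\le s^{2/3}\ \ (g\ne g'),\qquad |\langle g,v_i\rangle|\le s^{1/4}.$$

On this event the following estimates are uniform over schedules. The vectors $k_{l,i}$ and the normalized vectors $\hat g$ spanning $\mathcal B_l$ number at most $2K$, and their Gram matrix is $I+o(1)$. Hence, in operator norm,
$$\Pi_{\mathcal K_l+\mathcal B_l}=\Pi_{\mathcal K_l}+\sum\hat g\hat g^\top+o(1).$$
The middle term is $o(1)$ on $\mathcal H\oplus\operatorname{span}(v_0,\dots,v_{K-1})$, and this space is preserved by every $\Pi_{\mathcal K_l}$. Telescoping the product of contractions gives
$$\bar e=(I-\Pi_{\mathcal K_L})\cdots(I-\Pi_{\mathcal K_1})\,z_n(M)+o(1).\tag{8}$$

**Step 4: the rotation.** The planes $\operatorname{span}(q_i,v_i)$ are mutually orthogonal. In the $M$-th plane, $I-\Pi_{\mathcal K_l}$ projects onto the line at angle $l\theta_M/L$ from $q_M$. Therefore
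$$(I-\Pi_{\mathcal K_L})\cdots(I-\Pi_{\mathcal K_1})\,q_M=\cos^L(\theta_M/L)\,\big(\cos\theta_M\,q_M+\sin\theta_M\,v_M\big),$$
and $1-\pi^2/(8L)\le\cos^L(\theta_M/L)\le1$.

By Lemma 4, $z_n(M)=\gamma q_M+o(1)$ uniformly in $M$ as $T\to\infty$. So the $\mathcal U$-component of the main term in (8) has squared norm
$$\gamma^2\sin^2\theta_M+o(1)=f_T(M)+o(1).$$

For each $T$, first choose $s$ so that the error in (8) is at most $1/T$ for all schedules, with probability at least $1-1/T$. Then choose $\varepsilon$ so that the same holds for the errors in (7). Since $(n+1)/T\to1$, the maximum in Theorem 2 tends to zero in probability. It is bounded by $4$, so it also tends to zero in expectation. □

### C.2 Proof of Corollary 1

If $\ln K/\sqrt T\to\alpha>0$, take $\kappa=\alpha/(\pi^2\sqrt T)$. Then $K^{-2\kappa}\to e^{-2\alpha^2/\pi^2}$ and $(\cos\pi\kappa)^{-2(T-1)}\to e^{\alpha^2/\pi^2}$. Hence
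$$\Phi_\kappa(K,T)\to e^{-\alpha^2/\pi^2}.\tag{9}$$

(a) Put $\alpha_\delta=\pi\sqrt{2\ln(1/\delta)}$ and $K=\lceil e^{\alpha\sqrt T}\rceil$. If $\alpha>\alpha_\delta$, the limit in (9) is below $\delta^2$. Theorem 1 then excludes $K$ swings for large $T$.

If $0<\alpha<\alpha_\delta$, apply Theorem 2 with $f_T=0$ at even sizes and $f_T=e^{-\alpha^2/\pi^2}>\delta^2$ at odd sizes. For large $T$, both $\mathbb E[G_T]$ and $\mathbb E[R_T]$ have $\lfloor K/2\rfloor$ swings of height $\delta$.

(b) The same alternating example, with $e^{-\alpha^2/\pi^2}>\delta$, gives the lower bound.

For the upper bound, suppose $\mathbb E[F_T]$ rises by at least $\delta$ over each of $K$ disjoint intervals. On each interval, either $\mathbb E[R_T]$ rises by at least $\delta/2$ or $\mathbb E[A_T]$ falls by at least $\delta/2$. One alternative holds on at least $K/2$ intervals.

Each such move crosses one of the at most $4/\delta$ cells $[i\delta/4,(i+1)\delta/4]\subseteq[0,1]$. So at least $K\delta/8$ of the moves cross the same cell. The square roots of that cell's endpoints differ by at least $\delta/8$. One of the two curves therefore has at least $K\delta/8-1$ swings of height $\delta/8$. Theorem 1 and (9) give $\ln K=O_\delta(\sqrt T)$.

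(c) If $\alpha=0$, the claim follows from $G_T\le1$. If $\alpha>0$, suppose Theorem 2 held with height $b$. The curve alternating between $0$ and $b$ would give $\lfloor K_T/2\rfloor$ swings of $\mathbb E[G_T]$ of height $\sqrt b-o(1)$ under reservoir sampling. Theorem 1 and (9) force $b\le e^{-\alpha^2/\pi^2}$. □
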